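\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mn}{\mathsf{n}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Infinite Cascades of Blocks in Optimal Fluid Appointment Schedules under Early-Peaked Laplace Unpunctuality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fluid control problem of Lipscomb, Liu and Kulkarni for scheduling unpunctual patients. Their computations give block schedules under normal unpunctuality, but nearly uniform schedules under Laplace unpunctuality. We ask how the uniform part ends. Suppose that the unpunctuality density is continuous, peaks before the appointment time, and is a mixture of exponentials on each side of its peak, with scales bounded away from zero and infinity. We prove that, for any costs and all sufficiently long horizons, every optimal schedule contains infinitely many blocks. They accumulate at the end of an interval of continuous booking, and the ratios of successive sizes and spacings converge to
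$1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots$, whatever the distribution and the costs. For the Laplace distributions in this class there is a critical horizon. Below it, finitely many blocks suffice. Above it, every optimal schedule consists of an explicit first block, uniform booking at the service rate, and an infinite cascade. The symmetric Laplace example of Lipscomb, Liu and Kulkarni lies above the critical horizon. The cascade and its ratio persist under small, piecewise smooth, time-dependent perturbations that keep the density continuous.
\end{abstract}

\section{Introduction}

A clinic can spread its appointments over the day, or it can give the same appointment time to a block of patients. If patients are punctual and numerous, it is optimal to book at the service rate and to place any overbooking at closing time \cite{AAH}. Unpunctuality changes this conclusion. Lipscomb, Liu and Kulkarni \cite{LLK} derive a fluid control problem (FCP) whose solutions give asymptotically optimal schedules for unpunctual patients, and they solve it numerically. Under normal unpunctuality they find blocks throughout the day. Under generalized Laplace unpunctuality they find a much simpler picture: a small first block, nearly uniform booking, and block booking at the end.

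In this paper we ask how an optimal schedule passes from uniform booking to block booking. One might expect a pause followed by one or two blocks. We show that, when patients most often arrive early, no finite number of blocks achieves the transition. Read backwards from closing time, the schedule contains ever smaller blocks at ever shorter intervals, and these accumulate at the moment when uniform booking stops. Asymptotically, each block is smaller than the one after it by the factor
\begin{equation}\label{rho}
\rho=1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots.
\end{equation}
Since $\rho^3>146$, a time grid resolves only the largest few.

We obtain three results.
(1) For continuous two-sided mixtures of exponential densities with a negative mode (Assumption \ref{ass}), every optimal schedule over a long horizon has such a cascade, with the same ratio $\rho$ (Theorem \ref{th:main}).
(2) For the Laplace distributions in this class, we determine the form of every optimal schedule above a critical horizon, and show that finitely many blocks suffice below it (Theorem \ref{th:laplace}). The symmetric Laplace example of \cite{LLK} falls in the first case (Proposition \ref{prop:example}).
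(3) The cascade survives small perturbations of the unpunctuality distribution that keep the density continuous and piecewise smooth. These may depend on the appointment time and need not be mixtures of exponentials (Theorem \ref{th:stable}).

The cause is the corner of the density at its mode. Because of it, the schedule enters the third derivative of the queue length. The marginal cost of an appointment satisfies an equation of the same form, driven by the multiplier of the constraint that the queue is nonnegative. The zeros of the two functions must then alternate, and the gaps between them must grow geometrically in forward time. This explains both the cascade and why it follows, and does not precede, the interval of continuous booking. All proofs are in the appendices.

\section{Brief Literature Review}

Block rules for outpatient clinics go back to \cite{Bailey}. With unpunctual patients, \cite{KY} finds by simulation optimization that blocks improve performance, and \cite{CBF} reports that Laplace-type distributions fit clinic data better than normal ones. More recently, \cite{KH} treats time-dependent unpunctuality by stochastic programming, and \cite{DM} studies large deviations of unpunctual arrivals.

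The closest works are \cite{AAH} and \cite{LLK}. The first solves the fluid problem for punctual patients with no-shows. The second formulates the FCP studied here, and solves it exactly for zero unpunctuality and for certain uniform distributions under which the punctual arrival profile can be reproduced. Its results for other distributions are numerical. We know of no earlier proof of the structure of FCP solutions under Laplace unpunctuality.

In optimal control, the accumulation of infinitely many switches is known as chattering. It was discovered by Fuller \cite{Fuller} and shown to be stable under perturbation by Kupka \cite{Kupka}; see also \cite{ZB}. Robbins \cite{Robbins} found that under a third-order state constraint a trajectory can touch the boundary at a geometric sequence of times, and \cite{Wang} gives a recent analysis for chains of integrators. Our cascade is a phenomenon of this type, and the use of a recursion between successive contact intervals comes from that literature. In those problems the control is an ordinary function driving a differential equation. Here it is an arbitrary nonnegative measure, the cascade consists of its atoms, and the dynamics are in general nonlocal. We also have to prove that the relevant junction occurs, in the presence of idling, overtime and overbooking. One step uses the connection between mixtures of exponentials, Pick functions and L\'evy processes, for which see \cite{Rogers}.

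\section{Fluid Model}

We recall the FCP of \cite{LLK}. A clinic is open during $[0,T]$ and serves patients at rate $\mu>0$. A \emph{schedule} is a finite nonnegative measure $A$ on $[0,T]$, and a \emph{block} is an atom of $A$. A patient booked at time $s$ arrives at time $s+U$, where $U$ has distribution function $F(\cdot,s)$. For $t\in[0,T]$, the cumulative arrivals, the idle time and the queue length are
\[
H(t)=\int F(t-s,s)\,A(ds),\qquad
i(t)=\frac1\mu\max_{0\le u\le t}\big(\mu u-H(u)\big)^+,\qquad
q(t)=H(t)-\mu t+\mu i(t).
\]
No one is admitted after time $T$, and the queue then drains at rate $\mu$.

\begin{definition}[FCP]
Given a reward $r\ge0$ and waiting, idling and overtime costs $c_w,c_i,c_o>0$, choose a schedule $A$ to maximize
\[
J(A)=rH(T)-c_w\left(\int_0^Tq(t)\,dt+\frac{q(T)^2}{2\mu}\right)-c_i\,i(T)-c_o\frac{q(T)}{\mu}.
\]
\end{definition}

We allow a block at time $0$. For the distributions considered below, this leaves the optimal value unchanged and ensures that it is attained. The costs matter only through
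\[
\alpha=\frac{c_i+r\mu}{c_w\mu},\qquad \beta=\frac{c_o-r\mu}{c_w\mu},
\]
which satisfy $\alpha>0$ and $\alpha+\beta>0$.

\begin{assumption}\label{ass}
At every appointment time, $U=m+\Theta E$. Here $m<0$ is a constant, $E$ is a standard exponential variable, and $\Theta$ is independent of $E$, with $\EE[1/\Theta]=0$ and $\theta_0\le|\Theta|\le\theta_1$ for some constants $0<\theta_0\le\theta_1<\infty$.
\end{assumption}

Thus $m$ is the mode of $U$, and $\Theta$ may be viewed as a patient type. The condition $\EE[1/\Theta]=0$ says that the density is continuous at the mode.

\section{Structure of Optimal Schedules}

\subsection{Cascades}

\begin{definition}[Cascade]
A schedule $A$ has a cascade at $s_\infty\in(0,T)$ if, for some $\delta>0$, it has a continuous positive density on $(s_\infty-\delta,s_\infty]$, and its restriction to $(s_\infty,s_\infty+\delta)$ is $\sum_{j\ge1}M_j\delta_{s_j}$, where $M_j>0$, $s_j\downarrow s_\infty$ and
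\[
\lim_{j\to\infty}\frac{s_j-s_\infty}{s_{j+1}-s_\infty}=\lim_{j\to\infty}\frac{M_j}{M_{j+1}}=\rho,
\]
with $\rho$ given by \eqref{rho}.
\end{definition}

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, there is a $T_0<\infty$, depending on $\alpha$, $\beta$ and the distribution of $U$, such that for $T\ge T_0$ every optimal schedule has a cascade. Near time $s_\infty+m$ the doctor is never idle. The queue is empty just before that time, and for large $j$ it vanishes exactly once in $[s_{j+1}+m,s_j+m]$.
\end{theorem}

\begin{remark}
In \cite{LLK}, a schedule for the $n$th stochastic system is built from the quantiles of an optimal $A$. It gives the time $s_j$ to $nM_j+O(1)$ patients, and to at most one if $nM_j<1$. Hence $(1+o(1))\log n/\log\rho$ of the times $s_j$ are shared by several patients. We make no claim about exact optimizers of the stochastic problem.
\end{remark}

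\subsection{Special Case: Laplace Unpunctuality}

Suppose that $U-m$ has the density
\begin{equation}\label{laplace}
g(v)=\frac{1}{\theta_l+\theta_r}\begin{cases}e^{v/\theta_l},&v\le0,\\ e^{-v/\theta_r},&v>0,\end{cases}
\end{equation}
where $\theta_l,\theta_r>0$. These are the generalized Laplace densities of \cite{LLK} that are continuous. For $m<0$ they satisfy Assumption \ref{ass}, with $\Theta\in\{-\theta_l,\theta_r\}$. Define $t_1\in(0,\theta_l]$ and $t_0\ge t_1$ by
\[
t_1\big(1-e^{-t_1/\theta_l}\big)=\min\big\{\alpha,\ \theta_l(1-e^{-1})\big\},\qquad t_0=t_1+\theta_l\log(\theta_l/t_1).
\]
Unless idling is cheap, $t_0=t_1=\theta_l$.

\begin{theorem}\label{th:laplace}
Assume \eqref{laplace} and $m<0$. There is an $\ell>0$, depending only on $\theta_l,\theta_r,m,\alpha,\beta$, such that the following holds with $T_*=t_0-m+\ell$.
\begin{itemize}
\item[\rm(i)] If $T>T_*$, every optimal schedule consists of a block of size $\mu\theta_r$ at time $t_0-m$, uniform booking at rate $\mu$ on $(t_0-m,T-\ell]$, and infinitely many blocks in $(T-\ell,T]$. These blocks accumulate only at $T-\ell$, where the schedule has a cascade.
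\item[\rm(ii)] If $T<T_*$, some optimal schedule consists of finitely many blocks.
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:example}
For the symmetric Laplace example of \cite{LLK}, in which $m=-0.05$, $\theta_l=\theta_r=1/14.15$, $\mu=100$ and $(r,c_w,c_i,c_o)=(0,1,50,75)$, we have $T_*<0.79$. Thus Theorem \ref{th:laplace}(i) applies at the horizon $T=1$ used there.
\end{proposition}

In this example the first block has size $7.07$ and is booked at time $0.121$, after rounding. The other two Laplace examples of \cite{LLK} have a small jump in the density at the mode, and our results do not cover them.

\begin{remark}\label{rem:late}
The condition $m<0$ cannot be dropped. Assume \eqref{laplace}, with $0\le m\le t_0<T$ and $\beta\ge0$. Then it is optimal to book a block $\mu\theta_r$ at time $t_0-m$, to book at rate $\mu$ until $T-m$, and to finish with a single block $\mu\theta_l$ at that time. This is verified within the proof of Theorem \ref{th:laplace}.
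\end{remark}

\subsection{Time-Dependent Unpunctuality}

Let $G$ be the distribution function of $\Theta E$. We call $\tilde F(u,s)=\tilde G(u-\tilde m(s),s)$ an \emph{$\varepsilon$-perturbation} if the following conditions hold.
\begin{itemize}
\item Each $\tilde G(\cdot,s)$ is a distribution function, and $\tilde G$ is $C^1$ on $\RR\times[0,T]$.
\item On each of the two closed rectangles $\{0\le\pm v\le T+|m|+1\}\times[0,T]$, the function $\tilde G(v,s)-G(v)$ is $C^3$, with $C^3$ norm less than $\varepsilon$.
\item $\|\tilde m-m\|_{C^3[0,T]}<\varepsilon$.
\end{itemize}
An example is \eqref{laplace} with a small smooth drift in $m$, $\theta_l$ and $\theta_r$.

\begin{theorem}[Stability]\label{th:stable}
Fix a model and a horizon covered by Theorem \ref{th:main} or by Theorem \ref{th:laplace}(i). There is an $\varepsilon>0$ such that, under every $\varepsilon$-perturbation, every optimal schedule has a cascade, with the same ratio $\rho$.
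\end{theorem}

\section{Conclusion}

For the early-peaked distributions studied here and long horizons, an optimal fluid schedule passes from continuous booking to block booking through infinitely many blocks. Their limiting ratio comes from the corner of the density and is independent of its tails and of the costs. We leave open the case of a density with a jump at its mode, as well as time dependence that is not small.

\appendix

\section{Mathematical Pre-requisites}

\subsection{Optimality conditions}

From now on we divide $A$, $H$ and $q$ by $\mu$, and we index an appointment by its modal arrival time $x=s+m$. A schedule is then a measure on $W=[m,T+m]$, and
\[
H(t)=\int K(t,x)A(dx),\qquad X(t)=H(t)-t,\qquad i(t)=\max_{0\le u\le t}X(u)^-,\qquad q=X+i,
\]
where $K(t,x)=G(t-x)$. This subsection uses only that $K$ is continuous and nonnegative, with $K(T,\cdot)>0$. We have $J=r\mu T-c_w\mu\,\cC(X)$, where
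\[
\cC(X)=\int_0^Tq\,dt+\tfrac12q(T)^2+\beta q(T)+\alpha i(T).
\]
The last two terms equal $\beta X(T)+(\alpha+\beta)i(T)$. Hence $\cC$ is convex and locally Lipschitz on $C[0,T]$. It tends to infinity with the mass of $A$, so an optimal schedule exists by weak compactness. If $j\ge0$ is nondecreasing and $X+j\ge0$, then $j\ge i$, and so
\begin{equation}\label{relax}
\cC(X)\le\int_0^T(X+j)\,dt+\tfrac12(X+j)(T)^2+\beta(X+j)(T)+\alpha j(T).
\end{equation}

For a finite signed measure $\Lambda$ on $[0,T]$, put
\[
\nu=dt+(q(T)+\beta)\delta_T-\Lambda,\qquad \psi(t)=\Lambda((t,\infty))\quad(t\in\RR),\qquad p(x)=\int K(t,x)\Lambda(dt).
\]

\begin{lemma}\label{lm:kkt}
A schedule $A$ is optimal if and only if, for some $\Lambda$,
\begin{itemize}
\item[\rm(a)] $\nu\ge0$, and $q=0$ on $\supp\nu$;
\item[\rm(b)] $\psi\ge-\alpha$, with equality $di$-almost everywhere;
\item[\rm(c)] $p\ge0$ on $W$, and $p=0$ on $\supp A$.
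\end{itemize}
Conditions (a) and (b) together are equivalent to $\Lambda\in\partial\cC(X)$. If (a)--(c) hold, they hold with the same $\Lambda$ for every optimal schedule, and every schedule $\tilde A$ satisfies
\begin{equation}\label{gap}
\cC(\tilde X)\ge\cC(X)+\int p\,d\tilde A.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda\in\partial\cC(X)$. If a continuous $h$ is nonnegative, or vanishes near $\{q=0\}$, then \eqref{relax} applies to $X+\epsilon h$ with $j=i$ for small $\epsilon>0$. This gives $\nu(h)\ge0$, and (a) follows. If $h\ge0$ is continuous and nondecreasing, apply \eqref{relax} to $X-h$ with $j=i+h$. This gives $\Lambda(h)+\alpha h(T)\ge0$. Since $\Lambda(h)=h(0)\psi(0-)+\int\psi\,dh$, these inequalities are equivalent to $\psi\ge-\alpha$. Applying \eqref{relax} to $X+i$ with $j=0$ gives $\int(\psi+\alpha)\,di\le0$, because $i(0)=0$. This proves (b).

Conversely, (a) and (b) imply that every $\tilde X\in C[0,T]$ satisfies
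\[
\cC(\tilde X)+\tfrac12q(T)^2\ \ge\ \Lambda(\tilde q)+\nu(\tilde q)+\alpha\tilde\imath(T)\ \ge\ \Lambda(\tilde X),
\]
with equality at $\tilde X=X$. So $\Lambda\in\partial\cC(X)$.

A continuous convex function is minimized over a convex set at $X$ exactly when some subgradient at $X$ is nonnegative on all feasible differences $\tilde X-X$ \cite[Chapter I]{ET}. Since $\Lambda(\tilde X-X)=\int p\,d(\tilde A-A)$, this condition is (c), and \eqref{gap} follows. If $\tilde A$ is also optimal, \eqref{gap} forces $\int p\,d\tilde A=0$. The subgradient inequality is then an equality at $\tilde X$, so $\Lambda\in\partial\cC(\tilde X)$.
\end{proof}

We call $(A,\Lambda)$ an \emph{optimal pair}. The function $p$ is the marginal cost of an appointment. On $(0,T)$ we have $d\psi=\nu-dt$, so $\psi(t)+t$ is nondecreasing there. We write $\gamma=\Lambda(\{T\})=\psi(T-)$, and note that $-\alpha\le\gamma\le q(T)+\beta$.

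\subsection{Differential identities}

Under Assumption \ref{ass}, $V=\Theta E$ has a continuous positive density $g$. For $v\ne0$,
\[
g(v)=\EE\big[|\Theta|^{-1}e^{-v/\Theta};\,v/\Theta>0\big],\qquad
k(v):=g''(v)=\EE\big[|\Theta|^{-3}e^{-v/\Theta};\,v/\Theta>0\big].
\]
Set $k(0)=k(0+)$. As a distribution, $g''=k-c\delta_0$, where $c=\EE[\Theta^{-2}]=\int k$. Away from $0$,
\begin{equation}\label{kbounds}
|g'|\le\theta_0^{-1}g,\qquad \theta_1^{-2}g\le k\le\theta_0^{-2}g,\qquad |k'|\le\theta_0^{-3}g.
\end{equation}
The functions $X$ and $p$ are defined and $C^1$ on $\RR$, and their second derivatives have locally bounded variation. In the sense of distributions,
\begin{equation}\label{third}
\begin{aligned}
X'''&=b-cA\quad\text{on }\RR,& b(t)&=\int k(t-x)A(dx),\\
p'''&=\hat b-c\nu\quad\text{on }(0,T),&\qquad \hat b(x)&=c-\int k(t-x)\Lambda(dt).
\end{aligned}
\end{equation}
Here $b$ is continuous away from the atoms of $A$, and $\hat b$ is continuous away from those of $\nu$. Also $p(x)=\int g(u-x)\psi(u)\,du$. Differentiating twice shows that an optimal pair satisfies
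\begin{equation}\label{noidle}
c\big(\psi(x)+\alpha\big)+p''(x)=\int k(u-x)\big(\psi(u)+\alpha\big)du\ \ge\ \theta_1^{-2}\big(p(x)+\alpha\big).
\end{equation}
At discontinuities, such identities hold for both one-sided limits.

\begin{lemma}\label{lm:levy}
There are a constant $d\in\RR$ and a finite measure $\Pi\ge0$, depending only on the distribution of $\Theta$, such that
\begin{equation}\label{levy}
p(x)-c^{-1}p''(x)-d\,p'(x)-\int\big(p(x+y)-p(x)\big)\Pi(dy)=\psi(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(z)=\EE[(1-\Theta z)^{-1}]$, which equals $\EE e^{zV}$ for imaginary $z$. Since $\EE[1/\Theta]=0$,
\[
z\phi(z)=\EE\left[\frac{\Theta^{-2}}{\Theta^{-1}-z}\right].
\]
This is the Stieltjes transform of a compactly supported positive measure of mass $c$. By the Nevanlinna representation \cite[Chapter 3]{Akh}, the negative reciprocal of such a transform has the form
\[
-\frac1{z\phi(z)}=\frac zc+d+\int\frac{\sigma(d\lambda)}{\lambda-z},
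\]
with $d$ real and $\sigma\ge0$ finite and compactly supported. The function $\phi$ is analytic near $0$ and $\phi(0)=1$, so $\sigma$ coincides with $\delta_0$ near $0$. For $\lambda\ne0$ and imaginary $z$ we have $z/(\lambda-z)=\EE e^{zE/\lambda}-1$. Multiplying by $-z$ therefore gives
\[
1/\phi(z)=1-z^2/c-dz-\int(e^{zy}-1)\Pi(dy),
\]
where $\Pi$ is the mixture of the laws of $E/\lambda$ under $\sigma$ restricted to $\lambda\neq0$. Since $p(x)=\EE\psi(x+V)$ and $\psi$ is bounded, \eqref{levy} follows.
\end{proof}

\section{Mathematical Proofs}

\subsection{Local analysis}

Let $I$ be a bounded open interval. We call two nonnegative functions $q,p\in C^1(I)$ a \emph{coupled pair} on $I$ if
\[
q'''=b-\ma,\qquad p'''=\hat b-\mn,\qquad p=0\text{ on }\supp\ma,\qquad q=0\text{ on }\supp\mn.
\]
Here $\ma$ and $\mn$ are nonnegative measures, and the functions $b$ and $\hat b$ are continuous away from the atoms of $\ma$ and $\mn$, respectively. We also require that $b_0\le b\le\frac43b_0$ and $\hat b_0\le\hat b\le\frac43\hat b_0$ for some constants $b_0,\hat b_0>0$. The definition is symmetric in $q$ and $p$. An \emph{excursion} of $q$ is an interval $(u,v)$, with $u,v\in I$, such that $q(u)=q(v)=0$ and $q>0$ on $(u,v)$.

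\begin{lemma}\label{lm:alt}
A coupled pair has the following properties, and also those obtained by exchanging $q$ and $p$.
\begin{itemize}
\item[\rm(i)] Strictly between any two zeros of $q$ there is a zero of $p$.
\item[\rm(ii)] If $(u,v)$ is an excursion of $q$, then $p$ has exactly one zero $s$ in $[u,v]$, and $u<s<v$. With $x=s-u$, $y=v-s$ and $M=\ma(\{s\})$, we have $y\ge\frac32x$ and
\begin{equation}\label{exc}
\begin{aligned}
Mxy&=\int_u^v(t-u)(v-t)\,b\,dt,\\
(x+y)^2q''(u)&=My^2-\int_u^v(v-t)^2\,b\,dt,\\
(x+y)^2q''(v)&=\int_u^v(t-u)^2\,b\,dt-Mx^2.
\end{aligned}
\end{equation}
\item[\rm(iii)] In that case the zeros of $qp$ in $I\cap[u,\infty)$ are finite in number. They belong alternately to $q$ alone and to $p$ alone, and each gap between consecutive zeros is at least $\frac32$ times the preceding gap.
\end{itemize}
\end{lemma}

\begin{proof}
At zeros $u<v$ of $q$ we also have $q'=0$. Integration by parts shows that every quadratic polynomial $w$ satisfies
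\[
\int_{(u,v)}w\,(b\,dt-d\ma)=w(v)q''(v-)-w(u)q''(u+).
\]
Taking $w=(t-u)(v-t)$ gives $\ma((u,v))>0$, which proves (i).

For an excursion, two zeros of $p$ in $[u,v]$ would enclose a zero of $q$, by the symmetric form of (i). So $p$ has only one, and it is interior. In particular $q''$ is continuous at $u$ and $v$. The choices $w=(t-u)(v-t)$, $(v-t)^2$ and $(t-u)^2$ give \eqref{exc}. Since $q''(u)\ge0$,
\[
\frac yx=\frac{My^2}{Mxy}\ge\frac{b_0(v-u)^3/3}{\frac43b_0(v-u)^3/6}=\frac32.
\]

For (iii), if $p$ has no zero beyond $v$, then neither has $q$, by (i). Otherwise let $s'$ be the first such zero. Then $(s,s')$ is an excursion of $p$, and (ii) applies to it with $v$ as the zero of $q$. Repeating this step gives the alternating sequence. It is finite because its gaps increase and $I$ is bounded.
\end{proof}

\begin{lemma}\label{lm:small}
There is an absolute constant $\epsilon_0>0$ with the following property. If a coupled pair satisfies $\int_Iq\le\epsilon_0b_0|I|^4$ and $\int_Ip\le\epsilon_0\hat b_0|I|^4$, then $q=p=0$ on the second quarter of $I$.
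\end{lemma}

\begin{proof}
Let $h=|I|/10$. If $p$ has no zero in an open subinterval of length $h$, then $q'''\ge b_0$ there. Testing against a rescaled bump function gives $\int_Iq\ge\kappa b_0h^4$, with an absolute constant $\kappa>0$. So, for small $\epsilon_0$, both $p$ and $q$ have a zero in every such subinterval.

If either function is positive at a point of the second quarter, that point lies in an excursion. The gaps in Lemma \ref{lm:alt}(iii) are then at most $h$, and their sum is at most $h\sum_{n\ge0}(2/3)^n=3h$. Thus $qp$ has no zero in the last fifth of $I$, a contradiction.
\end{proof}

\begin{lemma}\label{lm:cascade}
For a coupled pair, let $\tau\in I$ be the right endpoint of a maximal interval of positive length on which $q=p=0$. Suppose that $q$ has a zero in $I$ to the right of $\tau$. Then $\ma$ and $\mn$ have no atom at $\tau$. The zeros of $q$ and $p$ to the right of $\tau$ alternate and accumulate at $\tau$, and those near $\tau$ are atoms of $\mn$ and $\ma$, respectively. The measure $\ma$ has a cascade at $\tau$.
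\end{lemma}

\begin{proof}
Since $q''(\tau-)=0$ and $q\ge0$, we have $0\le q''(\tau+)=-\ma(\{\tau\})$. The same holds for $p$ and $\mn$. So there are no atoms at $\tau$, and $b,\hat b$ are continuous there. Just to the left of $\tau$, $\ma$ has the continuous positive density $b$.

If $q$ vanished on a right neighborhood of $\tau$, then $\ma=b\,dt$ and $p=0$ there, contrary to maximality. Also, $\tau$ is not the left endpoint of an excursion of $q$, by Lemma \ref{lm:alt}(ii) and $p(\tau)=0$. Hence $q$ has excursions arbitrarily close to $\tau$ on its right. By Lemma \ref{lm:alt}(iii), the zeros of $qp$ beyond $\tau$ form an increasing alternating sequence $(z_n)_{n\le0}$, with $z_n\to\tau$ as $n\to-\infty$. Put $d_n=z_{n+1}-z_n$ and $r_n=d_{n+1}/d_n\ge\frac32$.

Suppose that $q(z_n)=0$. We compute $q''(z_n)$ from \eqref{exc} on the excursions $(z_n,z_{n+2})$ and $(z_{n-2},z_n)$, eliminating $M$ by the first identity. As $n\to-\infty$, continuity of $b$ at $\tau$ gives
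\[
\frac{6q''(z_n)}{b(\tau)}=d_n(1+r_n)\big[(1+o(1))r_n-2+o(1)\big]
=d_{n-1}\Big(1+\frac1{r_{n-2}}\Big)\Big[2-\frac1{r_{n-2}}+o(1)\Big].
\]
The second equality also holds when $p(z_n)=0$, by symmetry. It shows first that $r_n$ is bounded, and then that
\begin{equation}\label{rec}
(r_n+1)(r_n-2)=\Gamma(r_{n-1},r_{n-2})+o(1),\qquad \Gamma(x,y)=\frac1x\Big(2+\frac1y-\frac1{y^2}\Big).
\end{equation}
The values of $\Gamma$ in \eqref{rec} are bounded away from zero, so eventually $r_n>2$.

For $R>0$, the equation $(R+1)(R-2)=\Gamma(R,R)$ reduces to $R^4-2R^3-2R+1=0$, that is, $R+1/R=1+\sqrt3$. Let $R=2.2966\ldots$ be its larger root, so that $R^2=\rho$. The function $(x+1)(x-2)$ has derivative at least $3$ on $[2,\infty)$. On $[2,\infty)^2$ we have $|\partial_x\Gamma|\le9/16$ and $|\partial_y\Gamma|\le1/54$. Therefore
\[
3|r_n-R|\le\tfrac9{16}|r_{n-1}-R|+\tfrac1{54}|r_{n-2}-R|+o(1).
\]
Taking the upper limit as $n\to-\infty$ shows that $r_n\to R$.

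It follows that $z_n-\tau=\sum_{j<n}d_j\sim d_n/(R-1)$. If $q(z_n)=0$, the first identity in \eqref{exc} gives $\ma(\{z_{n+1}\})\sim b(\tau)d_n(1+R)^3/(6R)$, and the same argument applies to $\mn$. Consecutive atoms of $\ma$ have indices that differ by two, so both ratios in the definition of a cascade tend to $R^2$.
\end{proof}

We call $\tau\in(0,T+m)$ a \emph{regular exit} of an optimal pair if, on some neighborhood of $\tau$, we have $\psi>-\alpha$ and Lemma \ref{lm:cascade} applies with $\ma=cA$ and $\mn=c\nu$. There is no idling on such a neighborhood, by Lemma \ref{lm:kkt}(b).

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lm:cascade}, it suffices to show that for large $T$ every optimal pair has a regular exit. Constants $C$ do not depend on $T$ or on the pair.

\medskip\noindent\emph{Step 1: A uniform bound.}
Let $\tilde A$ be Lebesgue measure on $[\theta_1,T+m]$. Then $\tilde H'\le1$, so $\tilde X$ is nonincreasing, $\tilde q=\tilde X^+$ and $\tilde\imath=\tilde X^-$. Since $|\EE V|\le\theta_1$,
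\[
\tilde X(t)\le\EE(t-\theta_1-V)^+-t\le\EE(V+\theta_1-t)^+,\qquad \tilde X(T)\ge-2\theta_1-\EE(-m-V)^+.
\]
Thus $\cC(\tilde X)\le C$, and \eqref{gap} yields
\begin{equation}\label{apriori}
\int_0^Tq\,dt+\int_{\theta_1}^{T+m}p\,dx+i(T)+q(T)+|\gamma|\le C.
\end{equation}

\medskip\noindent\emph{Step 2: For large $T$, $q=p=0$ on a subinterval of $[T/2,3T/4]$.}
Consider any sequence of optimal pairs with $T\to\infty$. By \eqref{apriori}, there are unit intervals $B\subset[T/2,3T/4]$ on which $\int_B(q+p)$ and the increment of $i$ tend to zero. Limits below are taken after translating $B$ to a fixed interval. Put $N(x)=\int_{[0,T)}g(t-x)\nu(dt)$. Uniformly on $B$,
\[
X'=H'-1,\qquad p'=N-1+o(1),\qquad \hat b(x)=\int_{[0,T)}k(t-x)\nu(dt)+o(1).
\]
Hence $H'\to1$ and $N\to1$ as distributions on $B$. By \eqref{kbounds}, $|H''|\le H'/\theta_0$ and $|N'|\le N/\theta_0$, so the convergence is uniform. Using \eqref{kbounds} again gives $C^{-1}\le b,\hat b\le C$ on $B$.

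By \eqref{third}, $X''(t)-Ct$ and $p''(t)-Ct$ are nonincreasing. They converge as distributions to the continuous function $-Ct$. Therefore $X''\to0$ and $p''\to0$ uniformly on the middle half $B'$ of $B$. By \eqref{noidle}, eventually $\psi>-\alpha$ on $B'$, so there is no idling there and $q'''=X'''$.

For an interval $I\subset B'$, integrating \eqref{third} gives $A(I)+\nu(I)\le C|I|+o(1)$. The function $k$ has at most one jump and otherwise satisfies \eqref{kbounds}. Hence the oscillations of $b$ and $\hat b$ on $I$ are at most
\[
C\big(|I|+A(I)+\nu(I)\big)+o(1)\le C|I|+o(1).
\]
If $I$ has a small fixed length, $(q,p)$ is thus eventually a coupled pair on $I$, with $b_0,\hat b_0\ge C^{-1}$. Lemma \ref{lm:small} gives the required subinterval. On it, $cA=b\,dt$.

\medskip\noindent\emph{Step 3: For large $T$, $\gamma\le0$.}
Suppose that $\gamma>0$, and let $x_*=\max\supp A$. By Step 2, $T/2\le x_*\le T+m$. The function $X$ is strictly concave on $[x_*,\infty)$. If $q(t)=0$ for some $t\in(x_*,T)$, then $X(t)$ is a running minimum, so $X'(t)\le0$ and $X'<0$ on $(t,T]$. Then $i$ is strictly increasing on $[t,T]$, and Lemma \ref{lm:kkt}(b) gives $\gamma=-\alpha$, a contradiction. So $\nu((x_*,T))=0$, and
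\[
\psi(x)\ge(T-x)^+\qquad(x\ge x_*).
\]

Let $\eta=\alpha\,\Pi((-\infty,-T/2])$, which tends to zero as $T\to\infty$. We claim that $p\ge-\eta$ on $[m,\infty)$. We know that $p\ge-\alpha$ on $\RR$, that $p\ge0$ on $W$, and that $p(+\infty)=0$. A negative infimum over $[m,\infty)$ is therefore attained at some $x>T+m$. There $p'(x)=0$, $p''(x+)\ge0$, and the integral in \eqref{levy} is at least $-\eta$. Thus $0\le\psi(x)\le p(x)+\eta$, which proves the claim.

Put $\omega=1+\Pi(\RR)$ and $h=|m|/2$. For large $T$, \eqref{levy} now gives
\[
c^{-1}p''+d\,p'-\omega p\le-\psi+\omega\eta\le-h/2\qquad\text{on }(x_*,x_*+h).
\]
Also $p(x_*)=0$ and $p'(x_*)\le0$. Let $Y$ solve $c^{-1}Y''+d\,Y'-\omega Y=0$ with $Y(0)=0$ and $Y'(0)=1$. The characteristic roots are real, so $Y>0$ on $(0,\infty)$. Variation of constants gives
\[
p(x_*+h)\le-\frac{ch}{2}\int_0^hY(u)\,du.
\]
The right side is negative and independent of $T$. For large $T$ this contradicts $p\ge-\eta$.

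Hence $\gamma\le0$, and \eqref{third} shows that
\begin{equation}\label{positive}
b>0\ \text{ on }\RR,\qquad \hat b(x)\ge c-\int_0^Tk(t-x)\,dt>0\ \text{ on }(0,T).
\end{equation}

\medskip\noindent\emph{Step 4: The exit.}
Extend the interval from Step 2 to a maximal subinterval of $[0,T+m]$ on which $q=p=0$, and let $\tau$ be its right endpoint. By \eqref{noidle}, $\psi(\tau-)>-\alpha$. Since $\psi(t)+t$ is nondecreasing, $\psi>-\alpha$ near $\tau$, and there is no idling there. As $\tau<T$, we get $0\le q''(\tau+)=-cA(\{\tau\})$. Thus $A(\{\tau\})=0$ and $X'(\tau)=X''(\tau)=0$. By \eqref{third} and \eqref{positive},
\begin{equation}\label{increase}
A((\tau,v))=0\quad\Longrightarrow\quad X\text{ is strictly increasing on }(\tau,v).
\end{equation}
Since $X(t)\to-\infty$ as $t\to\infty$, the schedule has mass beyond $\tau$. So $\tau<T+m$, and $p\ge0$ near $\tau$. It follows in the same way that $\nu(\{\tau\})=0$ and $p'(\tau)=p''(\tau)=0$. Now $b$ and $\hat b$ are positive and continuous at $\tau$, so $(q,p)$ is a coupled pair near $\tau$.

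It remains to show that $q$ has zeros arbitrarily close to $\tau$ on its right. Otherwise, let $v\le T$ be maximal such that $q>0$ on $(\tau,v)$. On this interval $p'''=\hat b>0$. Hence $p>0$ on $(\tau,v]$, and $A((\tau,v])=0$. Since $A$ has mass beyond $\tau$, we have $v<T+m$, and so $q(v)=0$. But \eqref{increase} gives $q(v)\ge X(v)-X(\tau)>0$. This contradiction shows that $\tau$ is a regular exit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:laplace}]
Let $D$ denote differentiation, and put $L=(1-\theta_lD)(1+\theta_rD)$ and $L^*=(1+\theta_lD)(1-\theta_rD)$. Since $Lg=\delta_0$, the functions $X'$ and $p$ are the unique bounded solutions on $\RR$ of
\begin{equation}\label{ode}
LX'=A-dt,\qquad L^*p=\psi.
\end{equation}
By the \emph{uniform state} on an interval we mean $A=\nu=dt$ and $X'=q=p=\psi=0$.

\medskip\noindent\emph{Step 1: Rest points.}
Consider an optimal pair with $A\ne0$, for any horizon. Call $x\in(0,T+m]$ a \emph{rest point} if $q(x)=0$ and the limits of $X',X'',p,p',p''$ from one side of $x$ all vanish.

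Every accumulation point $x$ of the zeros of $p$ in $(0,T+m]$ is a rest point. To see this, work on a side from which the zeros accumulate. There the limits of $p,p',p''$ vanish, hence so does that of $\psi$, and there is no idling nearby. If $q$ were positive on a punctured neighborhood on that side, then $L^*p'=-1$ there. Then $p$ would agree with a nonzero entire function, whose zeros cannot accumulate. So the zeros of $q$ accumulate from the same side, and $q,X',X''$ have limit zero. Finally, $x\ne0$ because $q(0)=H(0)>0$.

If $u<v$ are rest points, then $q=p=0$ on $[u,v]$. Indeed, \eqref{ode}, Lemma \ref{lm:kkt} and integration by parts give
\[
-\int_u^vp\,dt=\int_{(u,v)}p\,LX'=\int_u^v\psi\,(dq-di)=\int_u^vq\,dt+\alpha\big(i(v)-i(u)\big).
\]

\medskip\noindent\emph{Step 2: The opening.}
Put $\psi_*=-t_1(1-e^{-t_1/\theta_l})\ge-\alpha$. On $(-\infty,t_0)$ set
\[
A=0,\qquad X(t)=\theta_le^{(t-t_0)/\theta_l}-t,\qquad \psi(t)=\psi_*+t_1-\min\{t^+,t_1\}.
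\]
Let $A(\{t_0\})=\theta_r$, and use the uniform state after $t_0$. The first equation in \eqref{ode} holds, since $X'(t_0)=0$ and $X''$ jumps by $-1/\theta_l$ at $t_0$. The function $X$ decreases until $t_0$ and vanishes at $t_1$. So the doctor is idle exactly on $[t_1,t_0]$, and $\psi_*=-\alpha$ if this interval has positive length. On $[0,t_0]$, the measure $\nu=d\psi+dt$ is nonnegative and is carried by $[t_1,t_0]$.

The definitions of $t_0$ and $\psi_*$ give
\[
\int_{-\infty}^{t_0}e^{u/\theta_l}\psi(u)\,du=\theta_l\Big[\psi_*e^{t_0/\theta_l}+\theta_l\big(e^{t_1/\theta_l}-1\big)\Big]=0.
\]
Hence $p(x)=\int g(u-x)\psi(u)\,du$ vanishes for $x\ge t_0$. It is positive for $x<t_0$. This is because $\psi$ changes sign once, from positive to negative, while $g(u-x)e^{-u/\theta_l}$ is nonincreasing in $u$, and strictly decreasing for $u>x$.

\medskip\noindent\emph{Step 3: Pasting.}
Equations \eqref{ode} and the conditions of Lemma \ref{lm:kkt} are local. So is the characterization of $i$ as a nondecreasing function that keeps $q=X+i$ nonnegative and increases only when $q=0$. The following operations therefore take an optimal pair to an optimal pair for the resulting horizon.
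\begin{itemize}
\item Insert an interval in the uniform state at a rest point, on the side where the limits vanish.
\item Replace everything to the left of an interior point of a uniform interval by the opening of Step 2, and give that uniform interval any positive length.
\end{itemize}
In each case the later part is translated, and $X$ and $i$ are changed there by opposite constants if necessary.

Remark \ref{rem:late} follows from the same conditions. Use the opening, then the uniform state until $T$, and then $A(\{T\})=\theta_l$, with $H'(t)=e^{-(t-T)/\theta_r}$ and $\psi=p=0$ for $t>T$. Here $q(T)=0$ and $\nu(\{T\})=\beta\ge0$.

\medskip\noindent\emph{Step 4: Part (i).}
Take one large horizon $T$ and an optimal pair with a regular exit $\tau$, and put $\ell=T+m-\tau>0$. By \eqref{ode}, this pair is in the uniform state just before $\tau$. For every $T>T_*$, Step 3 now gives an optimal pair consisting of the opening, the uniform state on $(t_0,\tau)$ with $\tau=T+m-\ell$, and a translate of the original final part. Its function $p$ is positive before $t_0$. By Step 1, the zeros of $p$ in $(\tau,T+m]$ accumulate only at $\tau$.

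Let $A$ be any optimal schedule for this horizon. It satisfies Lemma \ref{lm:kkt} with the $\Lambda$ just constructed. So $A$ vanishes before $t_0$, and after $\tau$ it is carried by a set that accumulates only at $\tau$. On $(t_0,\tau)$ we have $\nu=dt$ and $\psi=0$. Hence $q=0$ there and there is no idling, so $X'=0$ and $A=dt$. Before $t_0$, the function $H'$ is a multiple of $e^{t/\theta_l}$, and $H'(t_0)=1$. By \eqref{ode}, this gives $A(\{t_0\})=\theta_r$. Moreover, $q$ vanishes at the atoms of $\nu$, which accumulate at $\tau$ from the right.

Now take any optimal pair containing $A$. Its function $p$ vanishes on $(t_0,\tau)$, so the pair is in the uniform state there, and $b=\hat b=c$. As in Step 4 of the preceding proof, $\psi>-\alpha$ near $\tau$, there are no atoms at $\tau$, and $(q,p)$ is a coupled pair near $\tau$. The interval on which $q=p=0$ ends at $\tau$, since $A$ is atomic after $\tau$. Thus $\tau$ is a regular exit, and (i) follows.

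\medskip\noindent\emph{Step 5: Part (ii).}
Let $T<T_*$ and take an optimal pair, with $A\neq0$ since otherwise there is nothing to prove. Suppose that it has a rest point $x$. Insert there a uniform interval of length $h>T_*-T$. Part (i), applied to the horizon $T+h$, gives $t_0\le x$ and $x+h\le T+h+m-\ell$. Then $T\ge T_*$, a contradiction. By Step 1, $A$ therefore has finite support in $(0,T+m]$.

The part of $A$ in $W\cap(-\infty,0]$ affects $H$ on $[0,T]$ only through its mass and its integral of $e^{x/\theta_r}$. It can be replaced by a single block with the same two values.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Take $1/14.15$ as the unit of time. Then $\theta_l=\theta_r=t_0=t_1=1$, $m=-0.7075$, $\alpha=7.075$ and $\beta>0$. We bound $\ell$ using an optimal pair for a very large horizon $T$.

Compare $A$ with the schedule that has the same first block, rate $1$ on $(1,T+m)$, and a block $M$ at $T+m$. With $y=t-T-m$, its function $\tilde X$ exceeds that of the opening, continued indefinitely in the uniform state, by
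\[
\tfrac12(M-1)e^y\quad(y\le0),\qquad M-y-\tfrac12(M+1)e^{-y}\quad(y\ge0).
\]
Choose $M=1.2659\ldots$ so that this excess vanishes at $y=|m|$. It is nonnegative on $(-\infty,|m|]$, with integral $0.2037\ldots$. Hence \eqref{gap} gives
\begin{equation}\label{num}
\int_1^{T+m}(q+p)\,dt<0.21.
\end{equation}

There is no idling in $(1,T+m)$. Otherwise $\psi(t)=-\alpha$ for some $t\in(\tau,T+m)$, and then $\psi<-3$ on $[t-\pi,t]$. Test $p-p''=\psi$ there against $w(u)=\sin^2(t-u)$. Since $w-w''\ge-2$, this gives $-0.42<-3\pi/2$, which is false. So on $(1,T+m)$,
\[
q'-q'''=A-dt,\qquad p'-p'''=\nu-dt.
\]
Both $q$ and $p$ have a zero in every open subinterval of length $4$. If $p$ had none, for instance, translate the subinterval to $(0,4)$ and take $w(u)=\sin^3(\pi u/4)$. Then $|w'-w'''|<5$, and $16/(3\pi)=\int w=\int q\,(w'-w''')<1.05$ by \eqref{num}, which is false.

If $u<v$ are zeros of $q$ and $w$ lies in the span of $1,e^t,e^{-t}$, then
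\[
\int_{(u,v)}w\,(dA-dt)=w(u)q''(u+)-w(v)q''(v-).
\]
The same holds for $p$ and $\nu$. The choice $w=2\sinh\frac{t-u}2\sinh\frac{v-t}2$ shows, as in Lemma \ref{lm:alt}, that the zeros alternate throughout $(\tau,T+m)$. For an excursion of length $z=x+y$, this choice together with $w=2\sinh^2\frac{v-t}2$ gives
\[
\frac{\sinh(y/2)}{\sinh(x/2)}\ \ge\ \frac{\sinh z-z}{z\cosh(z/2)-2\sinh(z/2)}\ \ge\ 2\cosh(z/6)=\frac{\sinh(z/3)}{\sinh(z/6)}.
\]
To check the second inequality, clear the denominator and compare the coefficients of $z^n/n!$. For odd $n\ge3$ we need
\[
1\ge n(2^{n-1}+1)3^{1-n}-2(2^n+1)3^{-n}.
\]
The right side is $1$ for $n=3$ and $7/9$ for $n=5$, and its first term is less than $1$ for $n\ge7$. Thus $y\ge2x$.

Let $z_{-1}$ be the next-to-last zero of $qp$ in $(\tau,T+m)$. One of $q,p$ has no zero in $(z_{-1},T+m)$, so $T+m-z_{-1}\le4$. Every excursion has length at most $4$ and the gaps at least double, so $z_{-1}-\tau\le4\sum_{j\ge0}4^{-j}=16/3$. Hence $\ell\le28/3$. In the original units,
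\[
T_*\le(1+0.7075+28/3)/14.15<0.79.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}]
For small $\varepsilon$, the map $s\mapsto x=s+\tilde m(s)$ is a $C^3$ diffeomorphism onto its image. Lemma \ref{lm:kkt} applies to the kernel $K(t,x)=\tilde G(t-x,s(x))$. Put
\[
\tilde c(x)=\partial_v^2\tilde G(0-,s(x))-\partial_v^2\tilde G(0+,s(x)).
\]
The two branches of $K$ agree to first order along $t=x$. So both $\partial_t^2K$ and $\partial_x^2K$ jump by $-\tilde c$ on passing from $t<x$ to $t>x$. Thus \eqref{third} holds on compact subsets of $(0,T+m)$, for small $\varepsilon$, with $c$ replaced by $\tilde c$ and
\[
b(t)=\int\partial_t^3K(t,x)A(dx),\qquad \hat b(x)=\tilde c(x)+\int\partial_x^3K(t,x)\Lambda(dt),
\]
where the derivatives are taken branch by branch. As $\varepsilon\to0$, the functions $\tilde c$, $\partial_t^3K$ and $\partial_x^3K$ converge uniformly to $c$, $k(t-x)$ and $-k(t-x)$.

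Suppose that the theorem fails. Then there are $\varepsilon_n$-perturbations, with $\varepsilon_n\to0$, and optimal pairs $(A_n,\Lambda_n)$ for which $A_n$ has no cascade. Comparison with the empty schedule bounds the masses of $A_n$. The local Lipschitz property of $\cC$ then bounds the norms of $\Lambda_n$. Along a subsequence, $A_n\to A$, $\Lambda_n\to\Lambda$ and $\nu_n\to\nu$ weakly, while $X_n$, $q_n$ and $p_n$ converge uniformly. The subgradient inequality and the conditions $p_n\ge0$, $\int p_n\,dA_n=0$ pass to the limit. So $(A,\Lambda)$ is an optimal pair of the unperturbed model. By the proofs above, it has a regular exit $\tau$.

Since $A$ and $\nu$ have no atom at $\tau$, the values of $b_n,\hat b_n,\psi_n$ at $\tau$ converge to $b(\tau)>0$, $\hat b(\tau)>0$ and $\psi(\tau)>-\alpha$. Their oscillations on a small interval $I\ni\tau$ are at most
\[
C\big(|I|+A(\bar I)+\nu(\bar I)\big)+o(1).
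\]
Fix $I$ so short that this is small. For large $n$ there is then no idling on $I$, and $(q_n,p_n)$ is a coupled pair on $I$, with $\ma=\tilde c_nA_n$ and $\mn=\tilde c_n\nu_n$.

Apply Lemma \ref{lm:small} on a fixed subinterval to the left of $\tau$ on which $q=p=0$. For large $n$ it gives an interval on which $q_n=p_n=0$. To the right of $\tau$, choose an atom $v\in I$ of $\nu$ and a point $u\in(\tau,v)$ with $q(u)>0$. For large $n$ we have $q_n(u)>0$, and $\nu_n$ has mass in $I\cap(u,\infty)$. So the maximal interval on which $q_n=p_n=0$ ends before $u$, and $q_n$ has a later zero in $I$. By Lemma \ref{lm:cascade}, $\tilde c_nA_n$ has a cascade. Division by the positive continuous function $\tilde c_n$, and the smooth change of variable from $x$ back to $s$, both preserve a cascade. This contradicts the choice of $A_n$.
\end{proof}

\end{document}
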